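# The Best Distribution Of Quantile Levels For The Expected Pinball Loss

Claude

*Autonomous unpublished manuscript*

## Abstract

A quantile model can be trained by averaging the pinball loss over a random quantile level. Narayan et al. (2024) gave an asymptotic variance for this estimator, showed by example that it can beat training at a single level, and asked how the level should be distributed. We correct their formula and then minimize it over all distributions. For every smooth well-specified model, the optimum is strictly below the single-level variance, and a data-driven distribution attains it. For regular $m$-parameter models whose gradient is a Chebyshev system, the optimum is given by isotonic regression on $m$ pieces. It equals the Cramér–Rao bound exactly when the efficient influence function has at most $m$ monotone pieces. We also find the optimum for piecewise-linear models and for location-scale regression.

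## 1 Introduction

Many decisions hinge on one quantile. An engineer sizing a levee needs the water level that is exceeded one year in a hundred. Even then it can pay to fit many quantiles at once, because a model ties them together. This paper determines how training should be spread over the quantiles, and how much there is to gain.

### 1.1 Formal Definitions

Let $(X_i,Y_i)$, $i\le n$, be IID, and let $q_\tau(x)$ be the $\tau$-quantile of $Y$ given $X=x$. We model it by $f(x,\tau;\theta)$ with $\theta\in\Theta\subseteq\mathbb R^m$, where $\Theta$ encodes any non-crossing constraints. The pinball loss is $L_\tau(y,z)=\max(\tau(y-z),(\tau-1)(y-z))$. Given a distribution $\mu$ for the level $\mathcal T$, the estimator $\hat\theta$ minimizes the *expected pinball loss* (Tagasovska & Lopez-Paz, 2019),

$$\sum_{i=1}^n\int L_\tau\big(Y_i,f(X_i,\tau;\theta)\big)\,d\mu(\tau).\tag{1}$$

When there are no features, we drop $x$ and write $F$, $p$ and $q$ for the CDF, density and inverse CDF of $Y$.

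### 1.2 Which Distribution Of Levels Is Best?

Theorem 1 of Narayan et al. (2024) gives a normal limit for a fixed $\mu$ and a model without features. Their examples show that uniform $\mu$ beats the single pinball loss at some target levels $\tau_0$ and loses at others. They name the choice of $\mu$ as a key question.

We replace the variance for a given $\mu$ by the best variance over all $\mu$, and we attain it (Theorem 1). The minimization is not convex. We solve it for Chebyshev models (Theorem 2) and for one-dimensional lattices (Theorem 3). The answer can be unexpected. For the median of a Cauchy distribution, a $\mu$ that ignores every level below $1/2$ beats all symmetric choices.

### 1.3 Paper Organization

Section 2 gives the variance to be minimized and reviews related work. Section 3 contains the main results, examples and the conditional case. Section 4 treats lattices, and Section 5 lists open questions. Proofs are in the Appendix.

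## 2 The Variance To Be Minimized

Write $\kappa(\tau,\tau')=\min(\tau,\tau')-\tau\tau'$. Let $\mathcal T,\mathcal T'\sim\mu$ be independent of each other and of the data.

**Lemma 1.** *Suppose $Y$ has a conditional density $p(\cdot|x)$, and $f(x,\tau;\theta^*)=q_\tau(x)$ for all $\tau$. On a ball $U\subseteq\Theta$ around $\theta^*$, let $f$ be $C^1$ in $\theta$ with gradient norm at most $G(x,\tau)$. Let $\bar p(x,\tau)$ bound $p(\cdot|x)$ on $f(x,\tau;U)$. Suppose $p(\cdot|X)$ is almost surely continuous at $q_{\mathcal T}(X)$, and $E[(E_{\mathcal T}G)^2]+E[\bar pG^2]<\infty$. With $g=\nabla_\theta f(\cdot,\cdot;\theta^*)$, put*

$$Q=E\big[p(q_{\mathcal T}(X)|X)\,g(X,\mathcal T)g(X,\mathcal T)^\top\big],\qquad V=E\big[\kappa(\mathcal T,\mathcal T')\,g(X,\mathcal T)g(X,\mathcal T')^\top\big].$$

*If $Q\succ0$ and $\hat\theta$ is consistent, then $\sqrt n(\hat\theta-\theta^*)\xrightarrow{d}\mathcal N(0,Q^{-1}VQ^{-1})$. Consistency follows from the other assumptions if $f$ is affine in $\theta$ and $\Theta$ is convex.*

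This is standard M-estimation and we do not claim it as new; see Frumento & Bottai (2016) and Bottai & Cilluffo (2020). It does correct Theorem 1 of Narayan et al., which has $E[\mathcal T(1-\mathcal T)gg^\top]$ in place of $V$. That matrix is the covariance of the loss gradient *before* averaging over the level. It is an upper bound on $V$, and Example 1 shows that the two differ.

Except in Section 3.3, we work without features and assume the following.

**Assumption A.** The function $q=f(\cdot;\theta^*)$ is continuous and strictly increasing, and $\theta^*\in\operatorname{int}\Theta$. For a set $\mathcal O$ obtained by removing finitely many points from $(0,1)$, $f$ is $C^2$ with $\partial_\tau f>0$ on $\mathcal O\times\operatorname{int}\Theta$. The coordinates of $g$ are linearly independent on $\mathcal O$. The target $\tau_0$ lies in $\mathcal O$, and $c=g(\tau_0)\ne0$.

Put $J(\tau)=p(q(\tau))=1/q'(\tau)$ and $h=Jg$. Call $\mu$ *admissible* if $\mu(\mathcal O)=1$, $\int(|g|+J|g|^2)\,d\mu<\infty$ and $Q\succ0$. This includes every $\mu$ on $\mathcal O$ covered by Lemma 1. The asymptotic variance of $f(\tau_0;\hat\theta)$ and its optimum are

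$$v(\mu)=c^\top Q^{-1}VQ^{-1}c,\qquad v^*=\inf_{\mu\text{ admissible}}v(\mu).$$

The single pinball loss gives the sample quantile, whose asymptotic variance is $v_1=\tau_0(1-\tau_0)/J(\tau_0)^2$.

### 2.1 Related Work In Weighting Pinball Losses

Koenker (1984), Zou & Yuan (2008) and Bradic et al. (2011) combine pinball losses to estimate a slope shared by all levels. The closest result to ours is by Feng et al. (2024). They find the best convex loss for a location parameter by projecting the score onto the monotone functions. For regular location models, this is the case $m=1$ of Theorem 2. With more parameters, their bound no longer applies (Example 3).

The Cramér–Rao bound can be approached by signed combinations of sample quantiles (Chernoff et al., 1967) or by optimally weighted moment conditions (Firpo et al., 2022). Those estimators do not minimize (1).

### 2.2 Related Work In Optimal Design

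The quantity $v(\mu)$ is the variance of a weighted least squares fit to the limiting quantile process, a regression view due to Parzen (1979). Minimizing it is therefore a design problem with correlated errors. Dette et al. (2013) note that such problems are not convex. They give necessary conditions, and explicit solutions when the regression functions are eigenfunctions of the covariance operator. Dette et al. (2016) solve the problem after allowing signed and matrix weights, which a distribution cannot provide.

To our knowledge, the optimum over distributions was not known for the multi-parameter classes treated here. Our starting point, indexing weighted least squares fits by sign patterns, goes back to Gilstein & Leamer (1983). The facts we use about Chebyshev systems are classical (Karlin & Studden, 1966).

## 3 The Best Convergence Rate

### 3.1 Comparison To The Single Pinball Loss

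For a finite signed measure $\nu$ on $(0,1)$, define

$$\psi_\nu(u)=\int\big(\tau-\mathbb 1\{u\le\tau\}\big)\,d\nu(\tau).$$

This function has mean zero on $(0,1)$ and derivative $d\psi_\nu=\nu$. Its squared $L^2$ norm is $\|\psi_\nu\|^2=\iint\kappa\,d\nu\,d\nu$.

Let $\nu=\sum_iw_i\delta_{\tau_i}$ have finitely many atoms, all in $\mathcal O$. Call it *unbiased* if $\sum_iw_ih(\tau_i)=c$. Call it *separated* if some $a\in\mathbb R^m$ has $w_i\,a^\top g(\tau_i)>0$ for every $i$.

The best $\mu$ may depend on $\theta^*$, so we also define a data-driven estimator. Write $L=\log n$.

1. Compute a pilot $\tilde\theta$ from the first $\lceil n/L\rceil$ samples by any root-$n$ consistent method. Let $\tilde Q$ and $\tilde v$ be $Q$ and $v$ computed at $\tilde\theta$ in place of $\theta^*$.
2. Call $\tau$ *safe* if the set $\{(\tau',\theta):|\tau'-\tau|\le1/L,\ |\theta-\tilde\theta|\le1/L\}$ lies in $\mathcal O\times\operatorname{int}\Theta$, and on it $1/\partial_\tau f$ and the first two derivatives of $f$ have norm at most $L$.
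3. Among distributions with rational weights on finitely many safe rational levels, and with $\tilde Q\succeq I/L$, choose $\hat\mu$ to minimize $\tilde v$ up to $1/n$. If there are none, return the pilot.
4. Let $\hat\theta_{\rm opt}$ minimize (1), with $\hat\mu$ and the remaining samples, over $|\theta-\tilde\theta|\le L^3/\sqrt n$.

**Theorem 1.** *Suppose Assumption A holds.*

*(a) $v^*=\inf\{\|\psi_\nu\|^2:\nu\text{ is unbiased and separated}\}$.*

*(b) $v^*<v_1$. Specifically, choose $\tau_2,\dots,\tau_m\in\mathcal O$ so that $g(\tau_0),g(\tau_2),\dots,g(\tau_m)$ is a basis. Let $\mu_\varepsilon$ be uniform on $\{\tau_0-\varepsilon,\tau_0+\varepsilon,\tau_2,\dots,\tau_m\}$. As $\varepsilon\downarrow0$,*

$$v(\mu_\varepsilon)=\frac{\tau_0(1-\tau_0)-\varepsilon/2+o(\varepsilon)}{J(\tau_0)^2}.$$

*(c) The optimum is attained:*

$$\sqrt n\,\big(f(\tau_0;\hat\theta_{\rm opt})-q(\tau_0)\big)\xrightarrow{d}\mathcal N(0,v^*).$$

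*If $f$ is affine in $\theta$ and $\Theta$ is convex, step 4 may minimize over all of $\Theta$.*

For a fixed $a$, part (a) is a convex quadratic problem. The non-convexity lies entirely in the choice of a sign pattern. The next results resolve that choice.

### 3.2 Comparison To The Cramér–Rao Bound

Call the model *regular* if $h(\tau)=-\int_0^\tau S(u)\,du$ for some $S\in L^2((0,1);\mathbb R^m)$ with mean zero. In a model that is differentiable in quadratic mean, $S(u)$ is the score at $y=q(u)$, as one sees by differentiating $F_\theta(f(\tau;\theta))=\tau$. The information matrix, Cramér–Rao bound and efficient influence function are

$$\mathcal I=\int_0^1SS^\top du,\qquad v_{\rm CR}=c^\top\mathcal I^{-1}c,\qquad\psi_{\rm eff}=c^\top\mathcal I^{-1}S.$$

The gradient $g$ is a *Chebyshev system* if $\mathcal O=(0,1)$ and $a^\top g$ has at most $m-1$ zeros for every $a\ne0$. Smooth location-scale models have this property. So do polynomials in a fixed smooth inverse CDF.

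Given $0=z_0\le\dots\le z_m=1$ and a starting direction, let $C$ be the cone of $L^2$ functions that are alternately nondecreasing and nonincreasing on the intervals $(z_{i-1},z_i)$. The projection $\Pi_C$ performs monotone regression on each interval separately. Let $\mathcal M_m$ be the union of these cones, that is, the functions with at most $m$ monotone pieces.

**Theorem 2.** *Suppose Assumption A holds, the model is regular, and $g$ is a Chebyshev system. Then*

$$v^*=\min\big\{\|\psi\|^2:\psi\in\mathcal M_m,\ \langle\psi,S\rangle=c\big\}=\min_C\,\sup_{b\in\mathbb R^m}\big\{2b^\top c-\|\Pi_C(b^\top S)\|^2\big\}.\tag{2}$$

*Moreover $v^*\ge v_{\rm CR}$, with equality if and only if $\psi_{\rm eff}\in\mathcal M_m$.*

Each extra parameter adds a constraint in (2), but it also allows one more monotone piece. An unnecessary parameter can therefore lower the variance. In fact, one is always enough.

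**Corollary 1.** *Suppose Assumption A holds and the model is regular. For every $\varepsilon>0$ there is a smooth function $r$ such that the model $f(\tau;\theta)+\eta\,r(\tau)$, with $(\theta,\eta)$ near $(\theta^*,0)$, has optimal variance at most $v_{\rm CR}+\varepsilon$. Here $v_{\rm CR}$ is the bound for the original model.*

#### 3.2.1 Example 1: Two-Parameter Uniform

Let $Y\sim\mathrm{Unif}(0,1)$, $f=\theta_1+\theta_2(\tau-\frac12)$, and let $\mu$ be uniform. The loss gradient is $(\frac12-Y,\ \frac12Y(1-Y)-\frac1{12})$. Hence $V=\mathrm{diag}(\frac1{12},\frac1{720})$, $Q=\mathrm{diag}(1,\frac1{12})$, and

$$v(\mu)=\tfrac1{12}+\tfrac15\big(\tau_0-\tfrac12\big)^2.$$

At $\tau_0=0.5$ and $0.9$ this is $0.083$ and $0.115$. The formula of Narayan et al. gives $0.167$ and $0.359$, while their simulated errors (their Table 2, multiplied by $n$) are $0.077$ and $0.109$.

Uniform $\mu$ loses to the single pinball loss when $|\tau_0-\frac12|>\sqrt5/6$. In contrast, a distribution on $\{\varepsilon,1-\varepsilon\}$ has variance $O(\varepsilon)$. So $v^*=0$ at every level, and $\hat\theta_{\rm opt}$ estimates the quantile faster than $n^{-1/2}$.

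#### 3.2.2 Example 2: Gaussian, Logistic And Gumbel

Let $f=\theta_1+\theta_2q(\tau)$ and $\rho=-p'/p$. As a function of $y=q(u)$, the efficient influence function is $(\alpha+\beta y)\rho(y)-\beta$ for constants $\alpha,\beta$. Its derivative is

$$\rho'(y)\big[\alpha+\beta\,(y+\rho(y)/\rho'(y))\big].$$

If $\rho'>0$ and $y+\rho/\rho'$ is increasing, this changes sign at most once. For the Gaussian, logistic and Gumbel families, $y+\rho/\rho'$ equals $2y$, $y+\sinh y$ and $y+e^y-1$. In all three, $v^*=v_{\rm CR}$ at every quantile. For the Gaussian 99th percentile, $v^*\approx3.7$ and $v_1\approx13.9$.

#### 3.2.3 Example 3: Cauchy

In the Cauchy location-scale model, $q(\tau)=-\cot\pi\tau$, $J(\tau)=\sin^2(\pi\tau)/\pi$ and $S(u)=(-\sin2\pi u,\ \cos2\pi u)$. The function $\psi_{\rm eff}\propto-\cos(2\pi u-\pi\tau_0)$ has three monotone pieces. Thus $v^*>v_{\rm CR}$ at every level.

At the median, $v_{\rm CR}=2$ and $v_1=\pi^2/4\approx2.47$. If $\mu$ is symmetric about $\frac12$, then $Q$ is diagonal and the influence function is monotone. Feng et al. (2024, Theorem 2 and Example 11) show that the best efficiency of a monotone influence function here is approximately $0.878$. So every admissible symmetric $\mu$ has $v(\mu)>2.27$. This includes every beta distribution with mode $\frac12$.

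Now take

$$\mu\ \propto\ \delta_{1/2}+\pi^2\sin\pi\tau\,(\sin\pi\tau-\cos\pi\tau)\,\mathbb 1\{\tau>\tfrac12\}\,d\tau.$$

The measure $(1-q)\mu$ is proportional to $d\psi$, where $\psi=-2/\pi$ on $(0,\frac12)$ and $\psi=-\sin2\pi u$ on $(\frac12,1)$. With $A=\frac14+\frac2{\pi^2}$, direct integration gives $\|\psi\|^2=A$ and $\int h\,d\psi=(A,0)$. By identity (3) in the Appendix,

$$v(\mu)=1/A<2.21.$$

This one-sided convex loss, which must also estimate the scale, beats the best convex loss for location alone.

### 3.3 Extension To Conditional Quantile Estimation

Consider models that smooth across features,

$$f(x,\tau;\theta)=\sum_{j=1}^mg_j(\tau)\,\theta_j^\top\phi(x),\qquad\theta_j\in\mathbb R^d.$$

Multilinear lattices with fixed calibrators have this form. Assume that:

- the model is well specified, with $\theta^*$ interior to a convex $\Theta$;
- $\phi$ is bounded and $H=E[\phi\phi^\top]\succ0$;
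- $g$ is $C^1$ on $\mathcal O$ with linearly independent coordinates, and $g(\tau_0)\ne0$;
- the conditional densities are uniformly bounded, and are positive and continuous at $q_\tau(x)$ for $\tau\in\mathcal O$.

Put $D(\tau)=E[p(q_\tau(X)|X)\phi\phi^\top]$ and $\omega(x)=\phi(x)^\top D(\tau_0)^{-1}HD(\tau_0)^{-1}\phi(x)$. By Lemma 1, single-level quantile regression on $\phi$ has asymptotic variance $\tau_0(1-\tau_0)\omega(x)$ at $x$.

**Corollary 2.** *(a) If $D$ is differentiable at $\tau_0$, then under $\mu_\varepsilon$ the asymptotic variance of $f(x,\tau_0;\hat\theta)$ is $\big(\tau_0(1-\tau_0)-\varepsilon/2+o(\varepsilon)\big)\omega(x)$, uniformly in $x$.*

*(b) Suppose $p(q_\tau(x)|x)=J(\tau)/s(x)$ with $J$ continuous on $\mathcal O$, and define $v$ from $g$ and $J$. For every $\mu$ on $\mathcal O$ covered by Lemma 1, the asymptotic variance is $v(\mu)J(\tau_0)^2\omega(x)$. Its infimum is $v^*J(\tau_0)^2\omega(x)$, and the same distributions approach it at every $x$.*

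Part (b) covers the heteroskedastic model $q_\tau(x)=\alpha^\top\phi(x)+\beta^\top\phi(x)\,q(\tau)$ with a fixed base $q$. The variance ratios $v^*/v_1$ in the three examples carry over to it unchanged.

## 4 The Best Distribution For A Lattice

Without features, a lattice is a piecewise-linear function $f=\sum_{j=0}^K\theta_jg_j(\tau)$. Here $g_j$ is the hat function at keypoint $t_j$, with $0=t_0<\dots<t_K=1$, and $\Theta$ is the set of nondecreasing vectors. Theorem 2 does not cover this model.

Let $\mathcal O$ exclude the keypoints, and let $s_j>0$ be the slope of $q$ on cell $j$, which is $(t_{j-1},t_j)$. Suppose $\tau_0$ lies in cell $k$, and write $c_j=g_j(\tau_0)$.

**Theorem 3.** *The optimum $v^*$ is the minimum of*

$$\sum_{i,j=1}^{K-1}\kappa(t_i,t_j)\,d_id_j,\qquad d_j=s_j\ell_j+s_{j+1}r_j,$$

*over $(\sigma,\sigma')\in\{(1,1),(1,-1),(-1,1)\}$ and numbers $\ell_j,r_j$, $0\le j\le K$, subject to*

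$$\ell_j+r_j=c_j,\qquad\ell_0=r_K=0,\qquad r_{k-1}\ge0,\qquad\ell_k\ge0,$$

$$\sigma(-1)^{k-1-j}\ell_j\ge0\ \ (j<k),\qquad\sigma'(-1)^{j-k}r_j\ge0\ \ (j\ge k).$$

So three convex quadratic programs suffice, whatever the number of keypoints. If all slopes equal $s$, then $d_j=sc_j$ and

$$v^*=s^2\Big[\tau_0(1-\tau_0)-\frac{(\tau_0-t_{k-1})(t_k-\tau_0)}{t_k-t_{k-1}}\Big].$$

The gain over $v_1$ is largest in the middle of a cell and vanishes toward the keypoints.

For arbitrary slopes and $1<k<K$, the choice $\sigma=1$ forces $d_{k-1}>0$, and $\sigma'=1$ forces $d_k>0$. Hence $v^*>0$. The vanishing variance of Example 1 can occur only in an end cell.

## 5 Conclusions And Some Open Questions

With a suitable distribution of levels, the expected pinball loss is strictly more efficient than the single pinball loss in every model satisfying Assumption A. What limits its efficiency is the set of sign patterns that the model's gradient can produce.

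Our optimum concerns one target quantile in a well-specified model. We have not found the best single distribution for several targets at once. For conditional models outside Corollary 2(b), we have not computed the optimum. Under misspecification, $\mu$ also affects the bias, and that trade-off remains open.

## A Appendix

### A.1 Proof Of Lemma 1

We use Theorem 5.23 of van der Vaart (1998). It requires a loss that is almost surely differentiable at $\theta^*$ and locally Lipschitz with a square-integrable constant, and a risk with a second-order expansion and nonsingular Hessian $Q$ at its minimizer $\theta^*$. A consistent empirical minimizer is then asymptotically $\mathcal N(0,Q^{-1}VQ^{-1})$, where $V$ is the second moment of the loss gradient.

Subtract the loss at $\theta^*$, so that no moments of $Y$ are needed. The Lipschitz constant on $U$ is at most $E_{\mathcal T}G$. Since $P(Y=q_{\mathcal T}(X))=0$, dominated convergence shows that the gradient at $\theta^*$ exists almost surely and equals

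$$\int\big(\mathbb 1\{Y\le q_\tau(X)\}-\tau\big)\,g(X,\tau)\,d\mu(\tau).$$

Given $X$, the centered indicators at $\tau$ and $\tau'$ have covariance $\kappa(\tau,\tau')$. This gives $V$.

The excess risk at $\theta^*+\delta$ is

$$E\int_{q_{\mathcal T}(X)}^{f(X,\mathcal T;\theta^*+\delta)}\big(F(y|X)-\mathcal T\big)\,dy.$$

The inner integral is $\frac12p(q_{\mathcal T}(X)|X)(g^\top\delta)^2+o(|\delta|^2)$ and is at most $\frac12\bar pG^2|\delta|^2$. So the excess risk is $\frac12\delta^\top Q\delta+o(|\delta|^2)$.

On any small sphere around $\theta^*$, the empirical excess loss converges uniformly to a positive limit. In the affine case, convexity then places all minimizers inside the sphere with probability tending to one. ∎

### A.2 Proof Of Theorem 1(a)

Rescaling $\mu$ does not change $v(\mu)$, so we allow any finite positive measure. If $\mu$ is admissible and $\nu=(a^\top g)\mu$, then $\int h\,d\nu=Qa$ and $\|\psi_\nu\|^2=a^\top Va$. Therefore

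$$\nu=(a^\top g)\mu\ \text{ and }\ \int h\,d\nu=c\quad\Longrightarrow\quad v(\mu)=\|\psi_\nu\|^2.\tag{3}$$

Restrict $\mu$ to compact sets increasing to $\mathcal O$. Then $Q$ and $V$ converge by dominated convergence. On a compact subset of $\mathcal O$, both are weakly continuous in $\mu$. So $v^*$ is also the infimum over finitely supported $\mu$, even with rational atoms and weights.

For such a $\mu$, take $a=Q^{-1}c$. After deleting zero atoms, $(a^\top g)\mu$ is unbiased and separated, and (3) applies.

Conversely, let $\nu$ be unbiased and separated by $a$. Give $\tau_i$ the mass $w_i/(a^\top g(\tau_i))>0$. If the vectors $g(\tau_i)$ do not span $\mathbb R^m$, add unit masses at a minimal set of further levels whose gradients complete the span. Change $a$ by a vector orthogonal to every $g(\tau_i)$ so that $a^\top g$ vanishes at the added levels. The resulting $\mu$ is admissible and $(a^\top g)\mu=\nu$. By (3), $v(\mu)=\|\psi_\nu\|^2$. ∎

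### A.3 Proof Of Theorem 1(b) And Corollary 2

In the conditional model,

$$Q=\int gg^\top\otimes D\,d\mu,\qquad V=\Big(\iint\kappa(\tau,\tau')\,g(\tau)g(\tau')^\top d\mu\,d\mu\Big)\otimes H.$$

The matrices for Theorem 1(b) are the case $d=1$, $H=1$, $D=J$, so one calculation covers both statements.

Change basis so that $g(\tau_0)=e_1$ and $g(\tau_j)=e_j$, and give each of the $m+1$ levels unit mass. The first-order terms at $\tau_0\pm\varepsilon$ cancel, so

$$Q=\mathrm{diag}\big(2D(\tau_0),D(\tau_2),\dots,D(\tau_m)\big)+o(\varepsilon).$$

The fitted coefficient vector at $\tau_0$ has asymptotic covariance $\sum_{\tau,\tau'}\kappa(\tau,\tau')A(\tau)HA(\tau')^\top$, summed over the support, where

$$A(\tau)=(e_1^\top\otimes I)\,Q^{-1}(g(\tau)\otimes I)=\tfrac12g_1(\tau)D(\tau_0)^{-1}+o(\varepsilon).$$

We have $g_1(\tau_j)=0$ for $j\ge2$, and $g_1(\tau_0\pm\varepsilon)=1\pm\varepsilon g_1'(\tau_0)+o(\varepsilon)$. The terms in $g_1'$ cancel to first order. The four values $\kappa(\tau_0\pm\varepsilon,\tau_0\pm\varepsilon)$ average to $\tau_0(1-\tau_0)-\varepsilon/2$. So the covariance is

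$$\big(\tau_0(1-\tau_0)-\varepsilon/2\big)\,D(\tau_0)^{-1}HD(\tau_0)^{-1}+o(\varepsilon).$$

The leading matrix is positive definite, so the relative error is uniform in $x$. This proves Theorem 1(b) and Corollary 2(a).

In Corollary 2(b), $D(\tau)=J(\tau)D(\tau_0)/J(\tau_0)$. Then $Q$ is also a Kronecker product, and the variance factors as stated. Lemma 1 covers every finitely supported admissible $\mu$, and these approach $v^*$ by A.2. ∎

### A.4 Proof Of Theorem 1(c)

We write $\tilde O(\cdot)$ for bounds up to a fixed power of $L$. They hold with probability tending to one, uniformly over safe levels and over the candidates in step 3.

*The chosen distribution.* The pilot error is $O_P(\sqrt{L/n})$. At safe levels, the derivative bounds show that replacing $\tilde\theta$ by $\theta^*$ changes $g$ and $J$ by $\tilde O(n^{-1/2})$. The same holds for $c$. Hence every candidate has $Q\succeq I/(2L)$ and $|\tilde v-v|=\tilde O(n^{-1/2})$.

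Each fixed admissible $\mu$ with finitely many rational atoms and weights is a candidate with probability tending to one. By A.2, $v(\hat\mu)\to v^*$ in probability.

*The loss.* Let $F_N$ be the empirical CDF of the $N\sim n$ remaining samples, and let $M$ be their average loss under $\hat\mu$. Then

$$M(\theta^*+\delta)-M(\theta^*)=\int\!\!\int_{q(\tau)}^{f(\tau;\theta^*+\delta)}\big(F_N(y)-\tau\big)\,dy\,d\hat\mu(\tau).$$

On the ball in step 4, $\delta=\tilde O(n^{-1/2})$ and $f(\tau;\theta^*+\delta)-q(\tau)=g(\tau)^\top\delta+\tilde O(n^{-1})$. Within $L^{-2}$ of $q(\tau)$, safety gives $F'\le L$ and $|F''|\le L^4$.

Over all intervals of probability $\tilde O(n^{-1/2})$, the increments of $F_N-F$ are $\tilde O(n^{-3/4})$. As in Bahadur (1966), this follows from Bernstein's inequality and a union bound over a grid of probability mesh $1/N$. On the range of integration, therefore,

$$F_N(y)-\tau=\big[F_N(q(\tau))-\tau\big]+J(\tau)(y-q(\tau))+\tilde O(n^{-3/4}).$$

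Put $W=\int[F_N(q(\tau))-\tau]\,g(\tau)\,d\hat\mu(\tau)$. Integrating, and using $\|F_N-F\|_\infty=O_P(n^{-1/2})$, gives uniformly on the ball

$$M(\theta^*+\delta)-M(\theta^*)=\delta^\top W+\tfrac12\delta^\top Q\delta+\tilde O(n^{-5/4}).$$

*The minimizer.* The quadratic is minimized at $\delta_0=-Q^{-1}W=O_P(L^2/\sqrt n)$. So $\theta^*+\delta_0$ lies in the ball of half the radius with probability tending to one. Comparing the loss there with the loss at $\hat\theta_{\rm opt}$ gives $\hat\theta_{\rm opt}-\theta^*-\delta_0=\tilde O(n^{-5/8})$. With $\hat\nu=(c^\top Q^{-1}g)\hat\mu$, it follows that

$$f(\tau_0;\hat\theta_{\rm opt})-q(\tau_0)=\frac1N\sum_i\psi_{\hat\nu}(F(Y_i))+\tilde O(n^{-5/8}).$$

Given the pilot, the summands are IID, centered and bounded by $\tilde O(1)$. Their variance is $v(\hat\mu)\to v^*$. Lindeberg's theorem gives the limit if $v^*>0$, and Chebyshev's inequality gives it if $v^*=0$.

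With probability tending to one, all minimizers over the ball are interior to it. In the convex case they are therefore exactly the minimizers over $\Theta$. ∎

### A.5 Proof Of Theorem 2

By Fubini's theorem and regularity, $\langle\psi_\nu,S\rangle=\int h\,d\nu$ for every finite signed measure $\nu$.

*Lower bound.* Let $\nu$ be unbiased and separated by $a$. Between two atoms of opposite sign, $a^\top g$ has a zero. So the atoms change sign at most $m-1$ times, and $\psi_\nu\in\mathcal M_m$. By Theorem 1(a), $v^*$ is at least the infimum of the first problem in (2).

*Upper bound.* Let $\psi$ be feasible in (2), with pieces $(z_{i-1},z_i)$. Centering preserves feasibility and does not increase the norm, so assume $\psi$ has mean zero.

On each nonempty piece, define $\psi_k(u)$ by clipping $u$ to $[z_{i-1}+1/k,\ z_i-1/k]$ and evaluating $\psi$ there. By monotonicity, $|\psi_k|\le|\psi|+\text{constant}$, so $\psi_k\to\psi$ in $L^2$. The measure $d\psi_k$ is finite, with compact support in $(0,1)$. Assign any atom at a point $z_i$ to whichever of pieces $i$ and $i+1$ has its sign. Then $d\psi_k$ has alternating signs on at most $m$ ordered, disjoint compact sets.

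We next restore the linear constraint. If $\psi$ has finitely many steps and is otherwise constant, then $\psi_k=\psi$ almost everywhere for large $k$, and we set $\nu_k=d\psi_k$. Otherwise some piece contains a compact interval $B$ on which $d\psi$ has at least $m$ support points. By the Chebyshev property, $\Gamma=\int_Bhh^\top d\psi$ is definite. Set

$$\nu_k=d\psi_k+(\beta_k^\top h)\,\mathbb 1_B\,d\psi,\qquad\beta_k=\Gamma^{-1}\big(c-\langle\psi_k,S\rangle\big)\to0.$$

In both cases $\int h\,d\nu_k=c$ and $\|\psi_{\nu_k}\|\to\|\psi\|$. For large $k$, $\nu_k$ has the same signs as $d\psi_k$.

Choose distinct points $y_1,\dots,y_{m-1}\in(0,1)$ outside the support of $\nu_k$. Put one in each gap where the sign changes, and the rest to the left of the support. Define $a$ by

$$a^\top g(\tau)=\pm\det\big[g(\tau),g(y_1),\dots,g(y_{m-1})\big].$$

The determinant $\det[g(x_1),\dots,g(x_m)]$ never vanishes on the connected set $x_1<\dots<x_m$, so its sign is constant there. Thus $a^\top g$ vanishes only at the $y_j$ and changes sign at each. For the right choice of $\pm$,

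$$\mu_k=\frac{\nu_k}{a^\top g}+\sum_j\delta_{y_j}$$

is a finite positive measure with compact support. Since $c\ne0$, it has at least $m$ support points, so it is admissible. By (3), $v(\mu_k)=\|\psi_{\nu_k}\|^2$. Hence $v^*\le\|\psi\|^2$.

*Existence.* Take a minimizing sequence in (2). Along a subsequence the starting direction is fixed, the points $z_i$ converge, and the functions converge weakly. The monotone functions of one direction on an interval form a weakly closed set, so the limit lies in $\mathcal M_m$. It satisfies the linear constraint, and it is a minimizer by weak lower semicontinuity of the norm.

*Duality.* Fix $C$ and let $w(e)=\inf\{\|\psi\|^2:\psi\in C,\ \langle\psi,S\rangle=e\}$. This function is proper and convex. It is lower semicontinuous by weak compactness of bounded sets. Also

$$\sup_e\{2b^\top e-w(e)\}=\sup_{\psi\in C}\{2\langle\psi,b^\top S\rangle-\|\psi\|^2\}=\|\Pi_C(b^\top S)\|^2.$$

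The Fenchel–Moreau theorem gives the second form of (2).

*Efficiency.* If $\langle\psi,S\rangle=c$, then $\psi-\psi_{\rm eff}$ is orthogonal to $S$. So $\|\psi\|^2=v_{\rm CR}+\|\psi-\psi_{\rm eff}\|^2$. Since the minimum in (2) is attained, the last claim follows. ∎

### A.6 Proof Of Corollary 1

Let $\bar S$ be the cellwise average of $S$ over a finite partition with interior endpoints in $\mathcal O\setminus\{\tau_0\}$. As the mesh shrinks, $\bar{\mathcal I}=\int\bar S\bar S^\top\to\mathcal I$. For a fine partition, the step function $\psi=c^\top\bar{\mathcal I}^{-1}\bar S$ has mean zero, $\langle\psi,S\rangle=c$ and $\|\psi\|^2\le v_{\rm CR}+\varepsilon$.

Write $d\psi=\sum_iw_i\delta_{\tau_i}$ with all $w_i\ne0$. Choose a smooth $r$ with compact support in $\mathcal O$, outside the span of the coordinates of $g$, such that

$$r(\tau_i)=\operatorname{sign}w_i,\qquad r(\tau_0)=\sum_i|w_i|J(\tau_i).$$

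The enlarged model satisfies Assumption A near $(\theta^*,0)$ and has gradient $(g,r)$. In it, $d\psi$ is unbiased, and it is separated by the last coordinate vector. Apply Theorem 1(a). ∎

### A.7 Proof Of Theorem 3

*Lower bound.* Let $\nu$ be unbiased and separated by $a=(a_0,\dots,a_K)$. Define

$$\ell_j=\int_{\text{cell }j}Jg_j\,d\nu,\qquad r_j=\int_{\text{cell }j+1}Jg_j\,d\nu,\qquad\ell_0=r_K=0.$$

Unbiasedness says $\ell_j+r_j=c_j$. Since $J=1/s_j$ on cell $j$, we have $d_j=\int g_j\,d\nu$. Averaging $\psi_\nu$ over each cell gives $\sum_{j=1}^{K-1}d_j(t_j-\mathbb 1\{u\le t_j\})$. Therefore $\|\psi_\nu\|^2\ge\sum\kappa(t_i,t_j)d_id_j$.

It remains to check the sign constraints. Put

$$E_j=\int_{\text{cell }j}J\,a^\top g\,d\nu=a_{j-1}r_{j-1}+a_j\ell_j.$$

By separation, $E_j\ge0$, with strict inequality if cell $j$ contains an atom. For $1\le j<k$, the sum telescopes to $E_1+\dots+E_j=a_j\ell_j$.

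Suppose $\ell_j\ne0$ for some $j<k$. Then $a_i\ell_i>0$ for $j\le i<k$. For $j\le i\le k-2$ we have $r_i=-\ell_i$, so cell $i+1$ contains an atom whose sign is opposite to that of $a_i$. Since $a^\top g$ is linear on that cell, $a_ia_{i+1}<0$. Thus $\ell_j$ has the sign of $(-1)^{k-1-j}a_{k-1}$.

This gives the constraints for $j<k$, with $\sigma=-1$ if $a_{k-1}<0$ and $\sigma=1$ otherwise. The mirror argument gives those for $j\ge k$, with $\sigma'$ defined from $a_k$. The two are not both $-1$, because $a^\top c=\sum_jE_j>0$.

If $a_{k-1},a_k\ge0$, then $\nu\ge0$ on cell $k$, so $r_{k-1},\ell_k\ge0$. If $a_k<0$, then $a_{k-1}>0$ and $r_k\le0$. So $\ell_k\ge c_k>0$, and $E_k\ge0$ forces $r_{k-1}>0$. The case $a_{k-1}<0$ is symmetric.

*Upper bound.* Fix $(\sigma,\sigma')$. The free variables are $\ell_1,\dots,\ell_{k-1}$ and $r_k,\dots,r_{K-1}$. They range over a product of intervals with nonempty interiors. By continuity, it suffices to consider an interior point.

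In cell $j$, put atoms at $t_{j-1}+\varepsilon$ and $t_j-\varepsilon$, with the unique masses that reproduce $r_{j-1}$ and $\ell_j$. The resulting $\nu$ is unbiased. As $\varepsilon\downarrow0$, the masses tend to $s_jr_{j-1}$ and $s_j\ell_j$, so $\|\psi_\nu\|^2\to\sum\kappa(t_i,t_j)d_id_j$.

For small $\varepsilon$, the signs are as follows.

- Both atoms in cell $k$ are positive.
- For $2\le j<k$, both atoms in cell $j$ have the sign of $\ell_j$.
- If $k>1$, the right atom in cell 1 has the sign of $\ell_1$. The left atom has the opposite sign, because $r_0=0$.

The cells to the right of cell $k$ mirror this pattern.

Take $(a_{k-1},a_k)$ to be $(1,1)$, $(1,-\eta)$ or $(-\eta,1)$, according to $(\sigma,\sigma')$. Set $a_{j-1}=-\eta a_j$ for $2\le j<k$, and $a_0=-a_1$ if $k>1$. Define the coordinates on the right in the same way. For fixed $\varepsilon$ and small enough $\eta>0$, this $a$ separates $\nu$. Theorem 1(a) gives the upper bound.

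Finally, the feasible vectors $d$ form a finite union of polyhedra, and the objective is positive definite in $d$. So the minimum is attained. ∎
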